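# Minimal Observer Design for Monocular Visual-Inertial SLAM with Two Separated Bearings in View

Claude

*Autonomous unpublished manuscript*

## Abstract

Monocular visual-inertial SLAM asks for the motion of a robot and a metric map, given an inertial measurement unit (IMU) and only the bearings of landmarks. Known observers with global guarantees use a Riccati equation, auxiliary filters or bearing derivatives. This paper gives an observer that uses none of these. Its state is the pose, velocity and map estimate alone, and its cost is linear in the number of landmarks.

Measurements are assumed exact and labelled, the motion bounded, and two separated bearings always in view, with known lower bounds on separation and range. Landmarks may enter and leave the view at any bounded rate. The body-frame velocity and gravity direction then converge from almost every initial estimate, with no excitation hypothesis. If every landmark has persistent parallax, which is here equivalent to uniform observability, the whole state converges exponentially from the same initial estimates, up to yaw and translation.

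A version for sampled images, which also stores the previous frame, converges globally and exponentially in the body frame at any frame rate, under the same separation and parallax conditions. With a single landmark, no smooth time-invariant Luenberger-type observer of the body-frame state is locally exponentially stable on all uniformly observable periodic motions.

## 1 Introduction

In Simultaneous Localisation and Mapping (SLAM), a robot estimates its own motion together with the positions of the landmarks it sees. Nonlinear observers are attractive for this task because they can be cheap and can converge from poor initial estimates. Mahony and Hamel [3] set out the geometry of the problem, including the quotient that removes the unobservable reference frame.

Both advantages have been achieved when an IMU is combined with full landmark *positions*. Boughellaba, Berkane and Tayebi [2] obtained almost-global convergence at linear cost by adding a gravity state. Saha, van Goor, Franchi and Banavar [1] removed that state. Their observer is *minimal*: it evolves on the state space of the plant. Both designs assume that every landmark is measured in three dimensions at all times, which reduces the translational error to a time-invariant linear system.

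A monocular camera measures only bearings, of a changing set of landmarks, and observability then depends on the motion. Lourenço et al. [5] and van Goor et al. [6] treated bearing-only SLAM with measured velocity. When only an IMU is available, the equivariant filter [7] relies on linearisation and a covariance matrix. Yi et al. [8] obtained convergence guarantees through dynamic extensions and filtered regressions. Boughellaba et al. [9] propagate a Riccati matrix over the tracked landmarks. Abi et al. [10] and Bouazza et al. [11] eliminate the map by using bearing derivatives, and [11] lists changing feature sets as open. Each of these inertial designs carries dynamic variables beyond the estimate, or needs bearing derivatives.

This paper shows that neither is necessary, provided two separated bearings stay in view. Under the assumptions of Section 3, we construct a minimal, almost-globally convergent observer for monocular visual-inertial SLAM. One choice of gains, fixed by bounds on separation, range and the number of visible landmarks, works on every uniformly observable trajectory. We also treat sampled images. Finally, we prove that no body-frame observer of the same type can do this with one landmark.

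The design rests on two observations. First, the uncorrected error conserves a mechanical energy. This energy is indefinite, but it is positive on the errors that the camera cannot see. Second, weighting each bearing residual by the unknown true range removes the inverse range from its derivative, so every cross term can be cancelled with available signals.

Several other ingredients are known. Seeking a quantity that is constant under the uncorrected dynamics is the idea of synchrony [4], and making a form definite by a penalty is the idea of Finsler's lemma. The depth correction resembles that of [12], with velocity estimated instead of measured. The step from dissipation to exponential decay follows [13], the attitude cascade follows [14, 2], and the sampled update is a Kaczmarz projection [15].

Section 2 fixes notation. Section 3 states the problem and characterises its observability. Section 4 contains the observers and their convergence proofs, and Section 5 treats a single landmark.

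## 2 Preliminaries

For $\Omega\in\mathbb R^3$, let $\Omega^\times$ be the matrix with $\Omega^\times z=\Omega\times z$. An element of $\mathbf{SE}_{n+2}(3)$ is a rotation together with $n+2$ vectors of $\mathbb R^3$. The vertical unit vector is $\mathbf e_3$. Norms are Euclidean, and $\succeq$ is the order on symmetric matrices. Unit vectors $y,y'$ at an angle $\theta$ satisfy
$$
(I_3-yy^\top)+(I_3-y'y'^\top)\succeq(1-|\cos\theta|)I_3 .
$$

Unlabelled sums run over $i=1,\dots,n$. A tilde denotes an estimate minus the true value. The letters $c$ and $C$ denote positive constants that are independent of time and may change from line to line. Estimates that jump are taken to be right-continuous.

## 3 Problem Description

### 3.1 Dynamics and Measurements

The robot has attitude $R$, velocity $v$ and position $x$, and the static landmarks are at $p_1,\dots,p_n$. The state $X=(R,v,x,p_i)\in\mathbf{SE}_{n+2}(3)$ obeys
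$$
\dot R=R\Omega^\times,\qquad \dot v=Ra+g\mathbf e_3,\qquad \dot x=v,\qquad \dot p_i=0. \tag{1}
$$
The IMU signals $\Omega$ and $a$ are piecewise continuous and are measured without noise or bias. For each visible landmark, the camera returns the exact, labelled bearing
$$
y_i=R^\top(p_i-x)/d_i,\qquad d_i=|p_i-x|>0. \tag{2}
$$
Put $\Pi_i=I_3-y_iy_i^\top$ when landmark $i$ is visible. Otherwise put $\Pi_i=0$ and $y_i=0$. The *separation condition* is
$$
\sum\Pi_i\succeq\sigma I_3 \tag{3}
$$
for a known $\sigma>0$. By Section 2, it holds if two visible bearings make an angle $\theta$ with $1-|\cos\theta|\ge\sigma$. We consider two camera models.

**Assumption C (continuous camera).** Condition (3) holds for all $t\ge0$. At most $m$ landmarks are visible at once, and these satisfy $d_i\ge d_0>0$, where $m$ and $d_0$ are known. The signals $x$ and $v$ are bounded. Each landmark is visible on a union of closed intervals, with a bounded number of endpoints per unit time. The bounds in the last two sentences need not be known.

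**Assumption S (sampled camera).** Bearings arrive at times $0=t_0<t_1<\cdots$ with $0<h_-\le t_k-t_{k-1}\le h_+<\infty$. Condition (3) holds at every $t_k$.

### 3.2 Invariance

The measurements are unchanged by translations of the inertial frame and by its rotations about $\mathbf e_3$. The invariant variables are
$$
q_i=R^\top(p_i-x),\qquad \nu=R^\top v,\qquad \gamma=gR^\top\mathbf e_3 .
$$
The vector $\xi=(q_i,\nu,\gamma)\in\mathbb R^{3n+6}$ satisfies
$$
\dot q_i=-\Omega^\times q_i-\nu,\qquad \dot\nu=-\Omega^\times\nu+a+\gamma,\qquad \dot\gamma=-\Omega^\times\gamma. \tag{4}
$$
The subset $|\gamma|=g$ is the base space of [1]. Estimates are allowed to leave it.

All body-frame constructions below commute with a simultaneous rotation of their vector arguments. In their analysis we may therefore multiply every vector by $R(t)$, which preserves norms and removes $\Omega$. We call this *working in inertial axes*, and keep the same symbols. The difference of two solutions of (4) then satisfies
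$$
\dot{\tilde\xi}=A\tilde\xi,\qquad A(\tilde q_i,\tilde\nu,\tilde\gamma)=(-\tilde\nu,\tilde\gamma,0).
$$
The $i$th landmark component of $e^{sA}\tilde\xi$ is $\tilde q_i-P(s)$, where $P(s)=s\tilde\nu+\tfrac12s^2\tilde\gamma$.

### 3.3 Observability

Let $\lambda$ be Lebesgue measure for a continuous camera, and counting measure on $\{t_k\}$ for a sampled one. The trajectory has *persistent parallax* if there are $T,\mu>0$ such that
$$
\int_{[t,t+T]}R\,\Pi_iR^\top d\lambda\succeq\mu I_3\qquad\text{for all } t\ge0 \text{ and all } i. \tag{5}
$$
This says that each landmark could be triangulated in each window if the robot's motion were known.

The trajectory is *uniformly observable* if there are $\tau,c>0$ such that, in inertial axes,
$$
J^2:=\int_{[t,t+\tau]}\sum\big|\Pi_i(t')\big(\tilde q_i-P(t'-t)\big)\big|^2d\lambda(t')\ \ge\ c|\tilde\xi|^2 \tag{6}
$$
for all $t\ge0$ and all $\tilde\xi$. This is the usual hypothesis of a Riccati observer for (4) with the outputs $\Pi_iq_i=0$.

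**Lemma 1.** *Under Assumption C or S, conditions (5) and (6) are equivalent.*

*Proof.* An error in a single landmark shows that (6) implies (5).

For the converse, write $|\tilde q|^2=\sum|\tilde q_i|^2$ and $|P|=|\tilde\nu|+|\tilde\gamma|$. Let $\|P\|_\tau$ be the $L^2(\lambda)$ norm of $P(\cdot-t)$ on $[t,t+\tau]$. For large $\tau$, the triangle inequality with (5) and (3) gives
$$
\sqrt\mu\,|\tilde q|\le J+\sqrt n\,\|P\|_T,\qquad \sqrt\sigma\,\|P\|_\tau\le J+C\sqrt\tau\,|\tilde q| .
$$
Clearly $\|P\|_T\le C|P|$.

We also have $\|P\|_\tau\ge c\tau^{3/2}|P|$ for large $\tau$. To see this, rescale the window to $[0,1]$ and use the equivalence of norms on quadratic polynomials. In the sampled case, $\|P\|_\tau^2$ is at least $\tau/h_+$ times a Riemann sum of mesh at most $h_+/\tau$. Such sums converge to the integral uniformly over quadratics of unit norm.

Hence $|\tilde q|\le C(J+|P|)$ and $|P|\le C(J+|\tilde q|/\tau)$, with $C$ independent of $t$ and of large $\tau$. Taking $\tau$ large enough gives (6). ∎

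## 4 Observer Design

### 4.1 Observer Architecture

Fix $k_p,k_g>0$ and consider
$$
\begin{aligned}
\dot{\hat q}_i&=-\Omega^\times\hat q_i-\hat\nu+\delta_i-u,\\
\dot{\hat\nu}&=-\Omega^\times\hat\nu+a+\hat\gamma+w,\\
\dot{\hat\gamma}&=-\Omega^\times\hat\gamma+k_gu .
\end{aligned}\tag{7}
$$
Here $\delta_i$ corrects landmark $i$, $u$ corrects the robot's position, and $w$ corrects its velocity. We require
$$
k_p\sum\delta_i=k_gu. \tag{8}
$$

The *energy* of an error is the quadratic form
$$
H(\tilde\xi)=\frac12|\tilde\nu|^2+\frac{|\tilde\gamma|^2}{2k_g}+\min_{\tilde x\in\mathbb R^3}\Big\{\frac{k_p}2\sum|\tilde q_i+\tilde x|^2-\tilde\gamma^\top\tilde x\Big\}. \tag{9}
$$
From now on $\tilde x$ denotes the minimiser and $\tilde p_i=\tilde q_i+\tilde x$, so that $k_p\sum\tilde p_i=\tilde\gamma$. The terms $\frac12|\tilde\nu|^2-\tilde\gamma^\top\tilde x$ are the energy of a particle falling in the field $\tilde\gamma$. The form $H$ is indefinite. No positive definite form could be conserved, because $e^{sA}$ is unbounded.

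**Lemma 2.**

1. *Along (4) and (7), subject to (8), one has $\dot H=w^\top\tilde\nu+k_p\sum\delta_i^\top\tilde q_i$. In particular, the uncorrected dynamics conserve $H$.*
2. *If (3) holds and $8k_g\le\sigma\min\{k_p,\beta\}$, then $H(\tilde\xi)+\frac\beta2\sum|\Pi_i\tilde q_i|^2\ge c|\tilde\xi|^2$.*

*Proof.* Work in inertial axes. Differentiating $k_p\sum\tilde p_i=\tilde\gamma$ and using (8) gives $\dot{\tilde x}=\tilde\nu+u$ and $\dot{\tilde p}_i=\delta_i$. Thus
$$
\dot H=\tilde\nu^\top(\tilde\gamma+w)+\tilde\gamma^\top u+k_p\sum\delta_i^\top\tilde p_i-k_gu^\top\tilde x-\tilde\gamma^\top(\tilde\nu+u).
$$
Using (8) again proves item 1.

For item 2, condition (3) gives
$$
\sigma|\tilde x|^2\le\sum|\Pi_i\tilde x|^2\le2\sum|\tilde p_i|^2+2\sum|\Pi_i\tilde q_i|^2 .
$$
Since $\tilde\gamma^\top\tilde x\le|\tilde\gamma|^2/(4k_g)+k_g|\tilde x|^2$, the form in item 2 is at least
$$
\frac12|\tilde\nu|^2+\frac{|\tilde\gamma|^2}{4k_g}+\frac{k_p}4\sum|\tilde p_i|^2+\frac\beta4\sum|\Pi_i\tilde q_i|^2 .
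$$
This controls $|\tilde x|^2$ by the previous display, and hence controls each $|\tilde q_i|^2$. ∎

### 4.2 Observer Design

Define the estimated ranges and the bearing residuals by
$$
\hat d_i=y_i^\top\hat q_i,\qquad r_i=\Pi_i\hat q_i=\Pi_i\tilde q_i,\qquad \|r\|^2=\sum|r_i|^2 .
$$
To any vectors $b_1,\dots,b_n$ associate the corrections
$$
S=\sum\Pi_i-\frac{k_g}{k_p}I_3,\qquad u=S^{-1}\sum b_i,\qquad \delta_i=\Pi_iu-b_i. \tag{10}
$$
They satisfy (8). Computing them takes $O(n)$ operations and one $3\times3$ solve.

**Theorem 1.** *Let Assumption C hold. Choose positive gains with*
$$
8k_g\le\sigma\min\{k_p,\ k_vd_0\},\qquad k_yd_0\ge4\sqrt{m/\sigma}, \tag{11}
$$
*and put $k=k_y\sqrt{1+|\hat\nu|^2}$. Run (7) and (10) with*
$$
b_i=kr_i+\frac{k_v}{k_p}(r_i^\top\hat\nu)\,y_i,\qquad w=k_v\sum\Big(\hat d_ir_i-\tfrac12|r_i|^2y_i\Big). \tag{12}
$$
*Whenever a landmark enters the view at a time $t>0$, evaluate (10) with $b_i=r_i$ and reset*
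$$
\hat q_i\leftarrow\hat q_i+\delta_i-u,\qquad \hat\gamma\leftarrow\hat\gamma+k_gu. \tag{13}
$$
*Then the following hold for every initial estimate in $\mathbb R^{3n+6}$.*

1. *The solution exists for all time and $|\tilde\xi(t)|\le C|\tilde\xi(0)|$, with $C$ independent of the initial estimate.*
2. *The errors $\tilde\nu$ and $\tilde\gamma$ tend to zero.*
3. *Under persistent parallax, $|\tilde\xi(t)|\le Ce^{-\rho t}|\tilde\xi(0)|$. The rate $\rho>0$ is uniform over bounded sets of initial errors.*

Item 2 is compatible with the known loss of scale at constant velocity, since a bounded trajectory cannot maintain a nonzero constant velocity.

*Proof.* Work in inertial axes. Put $\epsilon=k_g/k_p\le\sigma/8$. Then $S\succeq(1-\epsilon/\sigma)\sum\Pi_i$, so (10) is well defined.

**Proof of item 1).** Define
$$
\mathcal L=H(\tilde\xi)+\frac{k_v}2\sum d_i|r_i|^2,
$$
taking right limits when the visible set changes. The true ranges $d_i$ appear only in this analysis. Lemma 2 and the boundedness of the ranges give
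$$
c|\tilde\xi|^2\le\mathcal L\le C|\tilde\xi|^2. \tag{14}
$$

*Flow.* A visible landmark satisfies $\dot d_i=-y_i^\top\nu$ and $\dot y_i=-\Pi_i\nu/d_i$. Since $|r_i|^2=|\hat q_i|^2-\hat d_i^2$,
$$
\frac{d}{dt}\Big(\tfrac12d_i|r_i|^2\Big)=d_i\,r_i^\top\dot{\hat q}_i+\Big(\hat d_ir_i-\tfrac12|r_i|^2y_i\Big)^{\!\top}\nu .
$$
By (10) and (12), $r_i^\top\dot{\hat q}_i=-r_i^\top\hat\nu-k|r_i|^2$. Substituting $\nu=\hat\nu-\tilde\nu$ and summing, with $\tilde d_i=\hat d_i-d_i$, gives
$$
\frac{d}{dt}\frac{k_v}2\sum d_i|r_i|^2=-w^\top\tilde\nu+k_v\sum\Big(\tilde d_i\,r_i^\top\hat\nu-kd_i|r_i|^2-\tfrac12|r_i|^2y_i^\top\hat\nu\Big).
$$

Visible landmarks have $\tilde q_i=r_i+\tilde d_iy_i$, and the others have $\delta_i=0$. With $\bar r=\sum r_i$, Lemma 2 therefore gives
$$
\dot H=w^\top\tilde\nu+k_p\bar r^\top u-kk_p\|r\|^2-k_v\sum\tilde d_i\,r_i^\top\hat\nu .
$$
In the sum of these two derivatives, the terms in $\tilde\nu$ and $\tilde d_i$ cancel. Inserting $u$ leaves
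$$
\begin{aligned}
\dot{\mathcal L}={}&kk_p\big(\bar r^\top S^{-1}\bar r-\|r\|^2\big)-kk_v\sum d_i|r_i|^2\\
&+k_v(S^{-1}\bar r)^\top\sum(r_i^\top\hat\nu)y_i-\frac{k_v}2\sum|r_i|^2y_i^\top\hat\nu .
\end{aligned}
$$

For every $z$, Cauchy–Schwarz gives $z^\top\bar r\le(z^\top\sum\Pi_i\,z)^{1/2}\|r\|$. Hence $\bar r^\top(\sum\Pi_i)^{-1}\bar r\le\|r\|^2$, and so
$$
\bar r^\top S^{-1}\bar r\le\frac{\sigma}{\sigma-\epsilon}\|r\|^2,\qquad |S^{-1}\bar r|\le\frac{8}{7\sqrt\sigma}\|r\| .
$$
By (11), the first term of $\dot{\mathcal L}$ is at most $kk_g\|r\|^2/(\sigma-\epsilon)\le\frac17kk_vd_0\|r\|^2$. Since $\sigma\le m$, the last two terms together are at most
$$
2k_v\sqrt{m/\sigma}\,|\hat\nu|\,\|r\|^2\le\tfrac12kk_vd_0\|r\|^2 .
$$
It follows that
$$
\dot{\mathcal L}\le-\tfrac13k_yk_vd_0\|r\|^2. \tag{15}
$$

*Changes of view.* A departing landmark removes a nonnegative term from $\mathcal L$.

At a reset, let $\mathcal I^-$ be the set visible just before. The visibility intervals are closed, so these landmarks are still visible at the reset. They satisfy (3) by continuity.

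Along the straight segment that performs (13), parametrised by $s\in[0,1]$, the residuals are $(1-s)r_i$. In particular they vanish afterwards. Each $\delta_i=\Pi_iu-r_i$ lies in the range of $\Pi_i$. The uncorrected dynamics contribute nothing to $\dot H$, so Lemma 2 also gives the derivative of $H$ along this segment. Integrating it and using (8),
$$
\Delta H=\frac{k_p}2\sum\delta_i^\top r_i=\frac{k_p}2\sum\delta_i^\top(u-\delta_i)=\frac{k_g}2|u|^2-\frac{k_p}2\sum|\delta_i|^2 .
$$
Thus $\Delta\mathcal L\le\frac12k_g|u|^2-D$, where
$$
D=\frac{k_p}2\sum|\delta_i|^2+\frac{k_vd_0}2\sum_{i\in\mathcal I^-}|r_i|^2\ \ge\ \frac{2k_g}\sigma\sum_{i\in\mathcal I^-}|\delta_i+r_i|^2\ \ge\ 2k_g|u|^2 .
$$
Here we used (11), the identity $\delta_i+r_i=\Pi_iu$, and (3). Therefore
$$
\Delta\mathcal L\le-\tfrac34D\le-c|\Delta\tilde\xi|^2. \tag{16}
$$
So $\mathcal L$ is nonincreasing, and (14) proves item 1.

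**Proof of item 2).** By item 1 the estimate is bounded. The corrections during the flow are therefore at most $C\|r\|$, with $C$ uniform over bounded sets of initial errors. A window of length $\tau$ contains boundedly many resets. Variation of constants and Cauchy–Schwarz, combined with (15) and (16), give
$$
\sup_{0\le s\le\tau}\big|\tilde\xi(t+s)-e^{sA}\tilde\xi(t)\big|^2+\int_{[t,t+\tau]}\|r\|^2d\lambda\ \le\ C_\tau\big(\mathcal L(t)-\mathcal L(t+\tau)\big). \tag{17}
$$

The right side tends to zero as $t\to\infty$. Let $B=\sup_t|\tilde\xi(t)|$ and $P_t(s)=s\tilde\nu(t)+\frac12s^2\tilde\gamma(t)$. Any landmark component of (17) shows that $\limsup_{t\to\infty}|P_t(s)|\le2B$ for every fixed $s>0$. Now
$$
s^2\tilde\gamma(t)=P_t(2s)-2P_t(s),\qquad 2s\,\tilde\nu(t)=4P_t(s)-P_t(2s).
$$
Hence $\limsup|\tilde\gamma|\le6B/s^2$ and $\limsup|\tilde\nu|\le5B/s$. Let $s\to\infty$.

**Proof of item 3).** Take $\tau$ from Lemma 1 and apply (6) to $\tilde\xi(t)$. Comparing $e^{sA}\tilde\xi(t)$ with the actual error through (17) gives
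$$
c|\tilde\xi(t)|^2\le J^2\le C\big(\mathcal L(t)-\mathcal L(t+\tau)\big).
$$
By (14), $\mathcal L(t+\tau)\le(1-\theta)\mathcal L(t)$ for some $\theta\in(0,\frac12]$. This constant is uniform in $t$ and over bounded sets of initial errors. Iterating proves the claim. ∎

### 4.3 Minimal Form on the Total Space

The observer (7) carries a gravity vector, which is not a coordinate of $\mathbf{SE}_{n+2}(3)$. By (8), however, its correction is proportional to the total landmark correction. It can therefore be stored in the unobservable translation of the map.

For $\hat X=(\hat R,\hat v,\hat x,\hat p_i)$ define
$$
\hat g=g\mathbf e_3+k_p\sum\hat p_i,\qquad \hat\xi=\big(\hat R^\top(\hat p_i-\hat x),\ \hat R^\top\hat v,\ \hat R^\top\hat g\big).
$$
The map $\hat X\mapsto(\hat R,\hat\xi)$ is a diffeomorphism onto $\mathbf{SO}(3)\times\mathbb R^{3n+6}$. As in [1], the attitude correction uses a constant offset on the vertical axis. Here the offset is $p_Z=-g\mathbf e_3/(nk_p)$.

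**Theorem 2.** *Take the assumptions, gains and corrections of Theorem 1. Let $k_R>0$, put $\Omega_\Delta=k_R\,\hat g\times\mathbf e_3$, and define an observer on $\mathbf{SE}_{n+2}(3)$ by*
$$
\begin{aligned}
\dot{\hat R}&=\hat R\Omega^\times+\Omega_\Delta^\times\hat R, &
\dot{\hat v}&=\hat R(a+w)+\hat g+\Omega_\Delta^\times\hat v,\\
\dot{\hat x}&=\hat v+\hat Ru+\Omega_\Delta^\times(\hat x-p_Z), &
\dot{\hat p}_i&=\hat R\delta_i+\Omega_\Delta^\times(\hat p_i-p_Z).
\end{aligned}
$$
*At resets, add $\hat Ru$ to $\hat x$ and $\hat R\delta_i$ to $\hat p_i$. Then the following hold.*

1. *The vector $\hat\xi$ follows the observer of Theorem 1.*
2. *Outside a null set of initial conditions, $\hat R^\top\mathbf e_3-R^\top\mathbf e_3\to0$.*
3. *Under persistent parallax, the error $(\tilde\xi,\hat R^\top\mathbf e_3-R^\top\mathbf e_3)$ is locally exponentially stable. Outside the same null set, there is a constant rotation $Q$ about $\mathbf e_3$ such that*
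$$
\hat R-QR,\qquad \hat v-Qv,\qquad \hat x-Q(x-\bar p),\qquad \hat p_i-Q(p_i-\bar p)
$$
*tend to zero exponentially, where $\bar p=\frac1n\sum p_i$.*

Unlike in [1], the limiting translation is not free: the origin moves to the centroid of the map.

*Proof.* **Proof of item 1).** Since $\hat g=k_p\sum(\hat p_i-p_Z)$, equation (8) gives $\dot{\hat g}=k_g\hat Ru+\Omega_\Delta^\times\hat g$. When $\hat\xi$ is differentiated, all terms in $\Omega_\Delta$ cancel and (7) remains. The reset gives (13).

**Proof of item 2).** Put $\zeta=R\hat R^\top\mathbf e_3$ and $G=R\hat\gamma$. Differentiation gives
$$
\dot\zeta=k_R(I_3-\zeta\zeta^\top)G .
$$
Fix $\hat\xi(0)$. Then $G$ does not depend on $\hat R(0)$, and $G\to g\mathbf e_3$ by Theorem 1. Thus $\dot\zeta_3=k_Rg(1-\zeta_3^2)+o(1)$. On each compact subinterval of $(-1,1)$ this derivative is eventually bounded below by a positive constant. Hence $\zeta$ tends to $\mathbf e_3$ or to $-\mathbf e_3$.

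Two distinct solutions satisfy an identity familiar from Kuramoto models on spheres (see [16]):
$$
\frac d{dt}\log(1-\zeta^\top\zeta')=-k_RG^\top(\zeta+\zeta').
$$
If both tended to $-\mathbf e_3$, the logarithm would tend to $+\infty$, which is impossible. So at most one value of $\zeta(0)$ is exceptional for each $\hat\xi(0)$. The exceptional set is Borel by continuous dependence on initial conditions, and it is null by Fubini's theorem.

**Proof of item 3).** When $\zeta_3\ge0$,
$$
\frac d{dt}\tfrac12|\zeta-\mathbf e_3|^2\le-\tfrac12k_Rg|\zeta-\mathbf e_3|^2+k_R|\zeta-\mathbf e_3|\,|\tilde\gamma| .
$$
Together with Theorem 1, this proves local exponential stability. It also shows that every solution with $\zeta\to\mathbf e_3$ converges exponentially.

For such a solution, $|\Omega_\Delta|=k_R|G\times\zeta|$ decays exponentially. Since $\frac d{dt}(\hat RR^\top)=\Omega_\Delta^\times\hat RR^\top$, the matrix $\hat RR^\top$ converges exponentially to some $Q$, and $Q\mathbf e_3=\mathbf e_3$. Moreover $k_p\sum\hat p_i=\hat RR^\top(G-g\zeta)\to0$ exponentially. The remaining limits follow from the decay of $\tilde\xi$ and the boundedness of $x$ and $v$. ∎

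### 4.4 Sampled Images

The energy is conserved between frames, however far apart they are. Let $\Phi_k$ be the transition matrix of the homogeneous part of (4) from $t_{k-1}$ to $t_k$. It is determined by the elapsed time and the integrated gyroscope signal. Define a quadratic form $H_k$ by
$$
H_k(\Phi_k\tilde\xi)=H(\tilde\xi)+\frac{k_p}2\sum|\Pi_i(t_{k-1})\tilde q_i|^2 .
$$
Let $\mathcal V_k$ be the subspace of vectors $\xi'$ with $\Pi_i(t_k)q_i'=0$ for all $i$.

**Theorem 3.** *Let Assumption S hold and let $8k_g\le\sigma k_p$. Start from any $\hat\xi(0)\in\mathcal V_0$. Integrate (4) without corrections between frames, and at each frame set*
$$
\hat\xi(t_k)=\operatorname*{arg\,min}_{\xi'\in\mathcal V_k}H_k\big(\xi'-\hat\xi(t_k^-)\big).
$$
*Then items 1–3 of Theorem 1 hold, with a rate $\rho$ independent of the initial error. Each update costs $O(n)$ operations.*

Besides the estimate, this observer keeps the previous frame and the time and rotation accumulated since then. It needs no bound on range or speed, and its gains do not depend on the frame rate.

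*Proof.* By Lemma 2 and the bound on the frame intervals, $H_k\ge c|\cdot|^2$ uniformly in $k$. Also $H_k\ge H$, because $\Phi_k$ preserves $H$.

The update is an $H_k$-orthogonal projection onto a subspace containing the true state. With $\Delta_k$ denoting the jump, Pythagoras' theorem gives
$$
H(\tilde\xi(t_k))+c|\Delta_k|^2\le H_k(\tilde\xi(t_k^-))=H(\tilde\xi(t_{k-1})).
$$
The equality holds because the residuals vanish at $t_{k-1}$.

Put $\mathcal L=H(\tilde\xi)$. It is constant between frames and nonincreasing at them. The residuals vanish after every update, so Lemma 2 gives (14) at the frames. The bound $h_+$ extends (14) to all times.

Each window contains boundedly many frames, so (17) holds, with the integral term equal to zero. Its constant is now independent of the initial error. The proofs of items 1–3 used nothing else.

For the cost, treat the variable $\tilde x$ in (9) as an additional unknown. Once it and the velocity and gravity increments are fixed, the problem separates into one strictly convex problem of dimension at most three for each landmark. Eliminating these leaves a $9\times9$ linear system. ∎

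## 5 The Single-Landmark Case

Condition (3) requires at least two landmarks. We now show that, with one, no choice of correction terms gives a result like Theorem 1.

Let $n=1$, with the landmark always visible, and take $R\equiv I_3$. Let $\Gamma$ be $\mathbb R^3$, the sphere of radius $g$, or the single point $g\mathbf e_3$. The last choice means that gravity is known. A *Luenberger-type observer* is a smooth time-invariant system
$$
\dot{\hat\xi}=F(\hat\xi,a,y),\qquad \hat\xi=(\hat q,\hat\nu,\hat\gamma)\in(\mathbb R^3\setminus\{0\})\times\mathbb R^3\times\Gamma,
$$
that agrees with (4) whenever $y=\hat q/|\hat q|$. This is the form of (7), with arbitrary nonlinear corrections. It excludes observers that store further data in unobservable coordinates.

Fix $q_0\neq0$ and $0<\varepsilon<|q_0|$. Call a motion *admissible* if its acceleration $\alpha=a+\gamma$ is piecewise continuous and the suprema of $|q-q_0|$, $|\nu|$ and $|\alpha|$ are less than $\varepsilon$.

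**Theorem 4.**

1. *Every admissible periodic motion with nonconstant bearing is uniformly observable.*
2. *Every Luenberger-type observer fails to be locally exponentially stable along at least one such motion.*

*Proof.* **Proof of item 1).** A nonzero vector polynomial has a limiting direction as $s\to\infty$. So $\tilde q-P(s)$ cannot remain parallel to a nonconstant periodic bearing unless $\tilde\xi=0$. By finite dimension, the form $J^2$ is positive definite on some finite window. Periodicity then gives (6).

**Proof of item 2).** Differentiating the identity that defines a Luenberger-type observer shows that the linearised error satisfies
$$
\dot{\tilde\xi}=A\tilde\xi+K(q,\nu,\alpha)\Pi\tilde q=:A_K\tilde\xi \tag{18}
$$
on $\mathbb V=\mathbb R^6\times T_\gamma\Gamma$, with $K$ smooth.

Suppose the claim is false. Then the transition matrix of every admissible loop with nonconstant bearing has spectral radius less than one. Every other admissible loop has spectral radius at most one, as a small transverse perturbation shows.

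Let $\mathcal O=\{|q-q_0|<\varepsilon',\ |\nu|<\varepsilon'\}$. Choose $\varepsilon'<\varepsilon$ so small that the cubic paths from $(q_0,0)$ to any point of $\mathcal O$ and back, each in unit time, are admissible.

*Step 1: an invariant family of proper subspaces.* For $\xi\in\mathcal O$, let $\mathcal A_\xi$ be the algebra spanned by the identity and the transition matrices of admissible loops at $\xi$. Put
$$
\mathcal J_\xi=\{N\in\mathcal A_\xi:\operatorname{tr}(NY)=0\text{ for all }Y\in\mathcal A_\xi\},\qquad \mathcal B_\xi=\operatorname{span}(\mathcal J_\xi\mathbb V).
$$
The set $\mathcal J_\xi$ is an ideal. Its elements are nilpotent, since all their positive powers have zero trace. By Levitzki's theorem [17], a semigroup of nilpotent matrices is strictly triangular in some basis. Hence $\mathcal B_\xi\ne\mathbb V$.

Let $\Phi$ be the transition matrix of an admissible path from $\xi$ to $\xi'\in\mathcal O$, and $\Phi'$ that of a return path. Then $\Phi\mathcal A_\xi\Phi'\subset\mathcal A_{\xi'}$. Also $(\Phi\Phi')^{-1}\in\mathcal A_{\xi'}$, because the inverse of a matrix is a polynomial in it. Thus $\Phi\mathcal A_\xi\Phi^{-1}\subset\mathcal A_{\xi'}$, and equality follows by symmetry and dimension. Therefore $\Phi\mathcal B_\xi=\mathcal B_{\xi'}$.

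Transport along the cubic paths now gives a smooth family of linear maps $\Psi(\xi)$ from $\mathbb V$ onto a fixed nonzero space, with kernels $\mathcal B_\xi$. By invariance, $\dot\Psi+\Psi A_K$ vanishes on $\ker\Psi$. So
$$
\dot\Psi+\Psi A_K=M(\xi,\alpha)\Psi \tag{19}
$$
for a smooth matrix $M$. Every solution of $\dot z=Mz$ is the image under $\Psi$ of a solution of (18). Along an admissible periodic motion in $\mathcal O$ with nonconstant bearing, the only periodic solution of $\dot z=Mz$ is therefore zero.

Write $\Psi=(\Psi_1,\Psi_2,\Psi_3)$ according to the components $(\tilde q,\tilde\nu,\tilde\gamma)$. Applying (19) to vectors with $\Pi\tilde q=0$ gives
$$
\dot\Psi_1q=M\Psi_1q,\qquad \dot\Psi_2-\Psi_1=M\Psi_2,\qquad \dot\Psi_3+\Psi_2|_{T_\gamma\Gamma}=M\Psi_3. \tag{20}
$$
Subtract the first two equations at $\alpha=0$ from those at a general $\alpha$. Both $\varphi=\Psi_1q$ and $\varphi=\Psi_2$ then satisfy
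$$
\partial_\nu\varphi\,[\alpha]=\big(M(\xi,\alpha)-M(\xi,0)\big)\varphi. \tag{21}
$$
This is a linear differential equation along each ray $\nu=s\alpha$. Hence, if either function vanishes at $(q,0)$, it vanishes at all $(q,\nu)\in\mathcal O$ with the same $q$.

*Step 2: range errors lie in these subspaces.* At a hovering state $\xi=(q,0)$, with $\alpha=0$, the matrix $A_K$ is constant. It belongs to $\mathcal A_\xi$, since $e^{tA_K}$ does for $t\ge0$. Let $N\in\mathcal A_\xi$ be the product of $A_K$ with its spectral projector for the eigenvalue zero.

For any loop matrix $Y$, the product $e^{tA_K}Y$ is again a loop matrix. Its trace is therefore bounded for $t\ge0$. This trace is an exponential polynomial in which the monomial $t$ has coefficient $\operatorname{tr}(NY)$. That coefficient must vanish, so $N\in\mathcal J_\xi$.

Since $A_K(0,q,0)=(-q,0,0)$ and $A_K(q,0,0)=0$, we obtain $(q,0,0)=-N(0,q,0)\in\mathcal B_\xi$. Thus $\Psi_1q=0$ at hovering states, and by (21) on all of $\mathcal O$. Differentiating this identity and using (20) gives $\Psi_1\nu=0$ as well.

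*Step 3: contradiction.* Let $\mathcal O'$ be defined like $\mathcal O$, with $\varepsilon'/3$ in place of $\varepsilon'$. Take $(q,\nu)\in\mathcal O'$ with $q\times\nu\ne0$, and let $E$ be the plane they span. The circular motion in $E$ through $(q,\nu)$, with unit angular frequency, is admissible and stays in $\mathcal O$.

Along it, position and velocity span $E$ except at isolated times. Step 2 and continuity show that $\Psi_1$ vanishes on $E$ along this motion. For fixed $z\in E$, equation (20) then makes $\Psi_2z$ a periodic solution of the system with matrix $M$. So $\Psi_2z=0$.

By continuity, $\Psi_2\nu=0$ throughout $\mathcal O'$. Differentiating at $\nu=0$ gives $\Psi_2(q,0)=0$, and (21) gives $\Psi_2=0$ on $\mathcal O'$. Now (20) yields $\Psi_1=0$ and $\dot\Psi_3=M\Psi_3$ there. Along a small circular motion in $\mathcal O'$, periodicity forces $\Psi_3=0$. Thus $\Psi$ vanishes at some point, although it maps onto a nonzero space. ∎

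## 6 Conclusion

The minimality and almost-global convergence obtained in [1] for permanently visible three-dimensional measurements can also be achieved with a monocular camera and a changing set of landmarks. With two separated bearings in view and the bounds of Assumption C, velocity and gravity converge without excitation. The map converges under the same uniform observability condition that a Riccati observer uses, with gains that do not depend on the strength of the excitation. The same conserved energy yields an observer for sampled images. With one landmark, no body-frame Luenberger-type observer has this property.

The results concern exact, labelled measurements of a finite static map. Noise, IMU biases and unbounded exploration are not treated.
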